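# AoI-Delay Tradeoff in Mobile Edge Caching with Many Identical Sources: Three Sharp Second-Order Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge caching (MEC), cache updates and deliveries compete for the same slots, so the age of information (AoI) trades off against the service delay. Li, Huang, Qin, and Yang bounded both quantities from above for a mixed-order drift-plus-penalty algorithm. This paper determines how far their result can be improved for $M$ equally popular messages with Poisson requests and one-slot transmissions, as $M$ grows with the load, frame length, and delay weight fixed. The optimal weighted sum of AoI and delay equals an explicit term $\alpha M$ plus a remainder. Outside a discrete set of loads, we find the exact order of the remainder. It is $\Theta(1)$, $\Theta(M^{1/3})$, or $\Theta(M^{1/2})$, and it changes order infinitely often as the load approaches capacity. First, we prove the lower bounds for all causal policies. Next, we construct policies that match them. Finally, we show that in this setting the mixed-order algorithm exceeds the optimum by $\Omega(M)$ at every load, for all positive values of its parameters.

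## I. Introduction

A base station (BS) in an MEC network fetches time-sensitive messages from source nodes, caches them, and delivers them on request. Users care about the age of the copy they receive and about how long they wait for it. When uplinks and downlinks share a channel, a slot spent on freshness is unavailable for delivery.

Li, Huang, Qin, and Yang [1] formulated this conflict as a frame-based scheduling problem. Their algorithm has an AoI bound with an $O(1/V)$ term and a delay bound with an $O(V)$ term, where $V$ is a tuning parameter. They give no lower bound on the cost, and their AoI bound is at least the number of sources. It is therefore natural to ask what the best scheduler achieves when there are many sources.

### A. Related Works

Zhang et al. [2] refresh a requested message when its age exceeds a window, and analyze this rule with a queueing approximation. Liu and Ji [3] study threshold rules for updates and queries on one server.

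The closest work is that of Koley and Singh [4]. They solve the problem for one content when each fetch has a price and there is no channel constraint. Their optimal rule serves from the cache up to an age threshold, then collects a batch of requests before fetching. Our linear term $\alpha M$ is what this solution gives under a Lagrangian relaxation in the style of Whittle [5]. Our subject is the additional cost of enforcing the slot constraint in every frame.

For restless bandits, the gap to the relaxation is exponentially small under nondegeneracy and stability assumptions [6], [7]; see [8] for recent work on weakly coupled systems. Hong et al. [7] show that, under regularity conditions, local instability forces a square-root gap. Our $M^{1/2}$ lower bound uses that principle. Their theorem assumes fixed finite-state arms and a budget proportional to the number of arms. It does not cover our model, which has unbounded states, request rates of order $1/M$, and a fixed budget.

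The exponent $1/3$ comes from the balance between queue length and drift control found by Berry and Gallager [9] for power control and by Kim and Randhawa [10] for pricing. Following a simulated unconstrained system is also a known idea; see [11].

### B. Main Contributions

We consider the model of [1] with identical sources, Poisson requests, and one-slot transmissions.

- We prove that every policy pays $\Omega(M^{1/3})$ above $\alpha M$ on one interval of loads, and $\Omega(M^{1/2})$ on infinitely many others. The second bound comes from an instability that appears when batched deliveries share slots with updates.
- We match both bounds without logarithmic factors, and attain $\alpha M+O(1)$ on all the other intervals. This determines the order of the remainder except at isolated loads.
- We prove that every policy that uploads the oldest messages first, including the algorithm of [1], is $\Omega(M)$ above the optimum.

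Section II states the problem. Section III gives the lower bounds, and Section IV gives the algorithms and the main theorem. Section V treats the algorithm of [1], and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ messages, and frame $t=0,1,\dots$ has $N$ slots. Each upload and each service of a request takes one slot. This is the case $\hat K=\bar K=1$ of [1].

At the start of frame $t$, message $m$ has age $x_m(t)$ and $q_m(t)$ pending requests, both initially zero. The BS serves $a_m(t)\le q_m(t)$ requests and chooses an upload indicator $u_m(t)\in\{0,1\}$, subject to $\sum_m(a_m(t)+u_m(t))\le N$. The state evolves as

$$x_m(t+1)=1+(1-u_m(t))x_m(t),\qquad q_m(t+1)=q_m(t)-a_m(t)+c_m(t).$$

The arrivals $c_m(t)$ are independent Poisson variables of mean $\mu\triangleq\lambda/M$, where $0<\lambda<N$. Define

$$F\triangleq N-\lambda,\qquad r\triangleq\lambda/F.$$

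Thus $F$ is the rate left for uploads, and $r$ is the number of requests per available upload.

### B. Problem Formulation

Fix $\beta>0$. By Little's law, the average AoI plus $\beta$ times the average service delay is

$$J_\pi\triangleq\beta+\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\sum_m\mathbb E\big[a_m(t)(x_m(t)+1)+\beta q_m(t)\big].\tag{1}$$

We study $J_M^*\triangleq\inf_\pi J_\pi$ over all causal, possibly randomized policies.

*Remark II.1:* This is problem (P1) of [1], taken in expectation, with $V=\mu/\beta$. The objective there equals $V\lambda(J_\pi-\beta)$.

We embed the model in continuous time. Requests for each message form a Poisson process of rate $\mu$, and ages grow at unit rate. At integer time $t$, the services of frame $t$ occur first, and its uploads then reset ages to zero. Knowing past arrival instants gives no advantage, since a policy can simulate them from the counts.

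Let $Q$ be the total number of pending requests. Let $\mathcal C(T)$ be the sum of the ages at all services before $T$, plus $\beta\int_0^TQ$. Appendix A shows that

$$J_\pi=J_0+\limsup_{T\to\infty}\frac{\mathbb E\,\mathcal C(T)}{\lambda T},\qquad J_0\triangleq1+\frac{3\beta}2.\tag{2}$$

We write $\langle X\rangle$ for the limit superior of the time average of $\mathbb EX$. Throughout, $M$ is sufficiently large. The positive constants $c,C$, and those hidden in asymptotic notation in $M$, depend only on $N,\lambda,\beta$.

## III. Lower Bound Analyses

We first identify the linear term, then decompose the cost of an arbitrary policy, and finally bound the remainder from below.

*1) Load ranges and the linear term.*

**Definition III.1:** The *flexible* ranges $\mathcal F_n$, $n\ge0$, and the *rigid* ranges $\mathcal R_n$, $n\ge1$, are

$$\mathcal F_n\triangleq\big(n(1+\beta),\ n(1+\beta)+1\big),\qquad \mathcal R_n\triangleq\big[n(1+\beta)-\beta,\ n(1+\beta)\big].$$

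They partition $(0,\infty)$. Put $s\triangleq\beta n$ if $r\in\mathcal F_n$, and $s\triangleq r-n$ if $r\in\mathcal R_n$. Define

$$G(w)\triangleq\sum_{0\le i<w}(s-\beta i)^+,\quad \eta\triangleq\frac{s^2}2+G(\infty),\quad g\triangleq\frac s\mu,\quad \alpha\triangleq\frac{s-\eta/r}{\lambda}.$$

Explicitly,

$$\alpha=\frac{\beta n}{\lambda}\Big(1-\frac{n(1+\beta)+1}{2r}\Big)\ \text{ on }\mathcal F_n,\qquad \alpha=\frac{(r-n)^2+\beta n(n-1)}{2r\lambda}\ \text{ on }\mathcal R_n.$$

In the relaxed problem, $g$ is the age threshold. Batches have size $n$ in a rigid range, while sizes $n$ and $n+1$ are equally good in a flexible range.

*2) Cost decomposition.*

Serve the requests for each message in order of arrival. A pending request is *covered* if its message has been uploaded since it arrived. Let $B$ count the covered requests, and let $w_m$ count the uncovered requests for message $m$. A *hit* is the service of an uncovered request.

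In a sum over events, $w$ and $y$ denote $w_m$ and $\mu x_m$ for the message concerned, just before the event. Define four losses up to time $T$:

$$\begin{aligned}
R_1&\triangleq\mu\int_0^T\Big[\beta B+\sum_m(\beta w_m-s)^+\Big],\\
R_2&\triangleq\sum_{\text{uploads}}\Big[G(\infty)-G(w)+\tfrac12\big((s-y)^+\big)^2\Big],\\
R_3&\triangleq\sum_{\text{hits}}\min\{s,\beta(w-1)\},\\
R_4&\triangleq\sum_{\text{covered services}}y+\sum_{\text{hits}}(y-s)+\sum_{\text{arrivals}}(s-y)^+.
\end{aligned}$$

The first three are nonnegative. At a hit, $y$ is at least its value $y^{\rm arr}$ when that request arrived. Starting from empty queues, we therefore have

$$R_4\ge\sum_{\text{hits}}(y^{\rm arr}-s)^+\ge0.\tag{3}$$

A *virtual schedule* is a causal rule that may upload and serve at any instant, in any order, with no slot constraint. Let $U(T)$ count its uploads.

**Proposition III.1:** For every virtual schedule, initial state, and bounded stopping time $T$ with $\mathbb EU(T)<\infty$,

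$$\mu\,\mathbb E\,\mathcal C(T)=\lambda\mu\alpha M\,\mathbb ET+\eta\,\mathbb E[FT-U(T)]+\sum_{i=1}^4\mathbb ER_i+O(M).\tag{4}$$

Let $\pi$ be a feasible policy of finite cost, let $I(T)$ count its unused slots, and put $\Gamma\triangleq J_\pi-\alpha M$. Then $\Gamma\ge J_0$ and

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\eta I(T)+\sum_{i=1}^4R_i\Big]\le\lambda\mu\Gamma.\tag{5}$$

*Proof:* See Appendix A. ∎

*3) Second-order lower bounds.*

**Theorem III.1:** Every policy satisfies the following.

1. If $1\le r<1+\beta$, then $J_\pi\ge\alpha M+cM^{1/3}$.
2. If $r$ is in the interior of $\mathcal R_n$ for some $n\ge2$, then $J_\pi\ge\alpha M+cM^{1/2}$.

*Sketch of proof:* In the first case, a backlog of order $\Gamma$ needs a downward drift of order $1/\Gamma$. Creating this drift by serving older copies costs order $M/\Gamma^2$.

For intuition on the second case, take $n=2$ and suppose that $P$ messages each hold one request. Batches complete at rate $\mu P$ and need three slots each. If first requests are held at rate $v$, using exactly all slots requires $(\lambda-v-\mu P)+3\mu P=N$. Hence $\dot P=v-\mu P=\mu P-F$, whose equilibrium is repelling. Fluctuations of size $\sqrt M$ must then be corrected every $\Theta(M)$ frames, and each corrective action costs $\Theta(M)$. Appendix B contains the full proof. ∎

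## IV. Order-Optimal Scheduling Algorithms

We first show how to implement a virtual schedule. We then describe three such schedules and state their performance.

### A. Virtual Schedules and Task Lists

Each virtual upload or service appends one *task* to a first-in-first-out list. At each integer time, up to $N$ tasks leave the list. Let $W_t$ be its length just before this removal. A virtual schedule may also create fictitious requests, which count in its cost and in its tasks.

**Proposition IV.1:** Every virtual schedule yields a feasible policy $\pi$ with

$$J_\pi\le J_0+\limsup_{T\to\infty}\frac{\mathbb E\,\mathcal C(T)}{\lambda T}+\frac{1+\beta}\lambda\big(\langle W\rangle+N\big),\tag{6}$$

where $\mathcal C$ is the cost of the virtual schedule.

*Proof:* See Appendix C. ∎

### B. Algorithms

To *flush* a message means to upload it and then serve all of its pending requests.

**Algorithm 1 (slot filling, for $r\in\mathcal F_n$).** If $n=0$, flush the requested message at every arrival. If $n\ge1$, use the following rules, with the initialization and restarts of Appendix D-A.

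1. Serve a request at once if its message has age below $g$. Otherwise hold it.
2. Flush a message as soon as it holds $n+1$ requests.
3. At each integer time, while the list has fewer than $N$ tasks, flush a message that holds $n$ requests.

**Algorithm 2 (rank threshold, for $1\le r<1+\beta$).** Keep the messages ranked from youngest to oldest. Put $L=M^{1/3}$ and $K^\circ=Fg=Ms/r$. During frame $t$, use the threshold

$$K_t=\Big\lceil K^\circ+\frac ML-\frac{aM}{W_t+b}\Big\rceil.$$

Serve a request at once if its message has rank at most $K_t$, and flush the message otherwise. To fix the constants, let $\nu=N^2+4(\lambda+\lambda^2)$. If $s>0$, take $a=(\nu+2)/\lambda$ and $b=\max\{2N,ar/s\}$. If $s=0$, take $a=0$ and $b=2N$.

**Algorithm 3 (independent windows, for $r\in\mathcal R_n$).** Serve a request at once if its message has age below $(s+M^{-1/2})/\mu$, and hold it otherwise. Flush a message when it holds $n$ requests. This is the rule of [4] with a slightly enlarged window, initialized as in Appendix D-C.

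### C. Performance Analysis

**Proposition IV.2:** On their respective ranges, Algorithms 1, 2, and 3 yield feasible policies with $J_\pi-\alpha M=O(1)$, $O(M^{1/3})$, and $O(M^{1/2})$.

*Proof:* See Appendix D. ∎

Together with Proposition III.1 and Theorem III.1, this proves the main result.

**Theorem IV.1:** In the model of Section II, fix $N$, $\lambda\in(0,N)$, and $\beta>0$. As $M\to\infty$,

$$J_M^*-\alpha M=\begin{cases}\Theta(1),&r\in\mathcal F_n,\ n\ge0,\\ \Theta(M^{1/3}),&1\le r<1+\beta,\\ \Theta(M^{1/2}),&r\in\operatorname{int}\mathcal R_n,\ n\ge2.\end{cases}$$

At the remaining endpoints of the rigid ranges, $J_0\le J_M^*-\alpha M=O(M^{1/2})$.

For example, $\beta=1$ gives the following orders, and the last two columns keep alternating as $\lambda/N\to1$.

| Load $\lambda/N$ | $(0,\frac12)$ | $[\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ | $(\frac56,\frac67)$ |
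|---|---|---|---|---|---|---|
| Order of $J_M^*-\alpha M$ | $1$ | $M^{1/3}$ | $1$ | $M^{1/2}$ | $1$ | $M^{1/2}$ |

For every $\beta$, we have $\alpha=0$ exactly when $r\le1$. The optimal cost itself is therefore $\Theta(1)$ below half load, $\Theta(M^{1/3})$ at half load, and $\Theta(M)$ above it.

## V. Comparison with the Mixed-Order Algorithm

In our setting, the algorithm of [1] maximizes, in each frame,

$$\sum_m[\mu q_m-V(x_m+1)]a_m+VV_0\sum_mx_mu_m.$$

Call a policy *oldest-first* if, whenever it uploads a message, it uploads every strictly older message in the same frame. An exchange argument shows that the algorithm is oldest-first for all $V,V_0>0$, even if these depend on $M$.

**Proposition V.1:** In the setting of Theorem IV.1, every oldest-first policy satisfies $J_\pi\ge J_M^*+cM$.

*Proof:* See Appendix E. ∎

Below half load, the cost of the mixed-order algorithm can thus be reduced by a factor $\Omega(M)$.

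## VI. Conclusions

For identical sources with Poisson requests and one-slot transmissions, the per-frame slot constraint costs $\Theta(1)$, $\Theta(M^{1/3})$, or $\Theta(M^{1/2})$, according to the batch sizes of the relaxed optimum. We have not determined the order at the endpoints of the rigid ranges other than $r=1$, nor the leading constants. Unequal popularities and variable transmission lengths are not covered.

## Appendix A: Proof of (2) and Proposition III.1

Put $\bar q(t)=\sum_m\mathbb Eq_m(t)$. Since $\bar q(t)\ge\bar q(T)-\lambda(T-t)$ and $\bar q(T)\le\lambda T$, we have $\sum_{t\le T}\bar q(t)\ge\bar q(T)^2/(2\lambda)$. So $\bar q(T)=o(T)$ whenever either side of (2) is finite. The expected number of services before $T$ is $\lambda T-\bar q(T)$, and $\mathbb E\int_t^{t+1}Q=\bar q(t+1)-\lambda/2$. Substitution in (1) gives (2).

Now consider the potential

$$H=\sum_m\Big[G(w_m)-\tfrac12\big((s-\mu x_m)^+\big)^2\Big],$$

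which is $O(M)$ in every state. It changes in four ways.

- Arrivals raise it at mean rate $\mu\sum_m(s-\beta w_m)^+$.
- Aging raises it at rate $\mu\sum_m(s-\mu x_m)^+$. The integral of this rate has the same mean as $\sum_{\text{arrivals}}(s-y)^+$.
- A hit changes it by $-s+\min\{s,\beta(w-1)\}$.
- An upload changes it by $-\eta$ plus the corresponding summand of $R_2$.

Add these changes to $\mu\mathcal C(T)=\sum_{\text{services}}y+\mu\beta\int(B+\sum_mw_m)$, and use $\beta w+(s-\beta w)^+=s+(\beta w-s)^+$. This gives

$$\mathbb E[\mu\mathcal C(T)+H(T)-H(0)]=\lambda s\,\mathbb ET-\eta\,\mathbb EU(T)+\sum_i\mathbb ER_i.$$

Since $\lambda s-\eta F=\lambda\mu\alpha M$, we obtain (4).

For a feasible policy and an integer $T$, counting slots gives $\mathbb E[FT-U(T)]=\mathbb EI(T)-\bar q(T)$. By (2) and (4), the left side of (5) equals $\lambda\mu(\Gamma-J_0)$. It is nonnegative by (3), which proves both claims. ∎

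## Appendix B: Proof of Theorem III.1

We may assume $\Gamma\le M$, and we know that $\Gamma\ge1$. Let $\mathcal H_t$ be the history through the decision of frame $t$.

### A. A Drift Inequality

Let $f(z)=\sqrt{z^2+L^2}$ with $L\ge N$. This function is convex and 1-Lipschitz, and $f''\ge5^{-3/2}/L$ on $[-2L,2L]$. If $\Pr\{\xi=0\}\ge e^{-\lambda}$, then

$$\mathbb Ef(z-N+\xi)\ge f(z)+f'(z)(\mathbb E\xi-N)+\frac{c_0}L\mathbf 1\{|z|\le L\},\qquad c_0=\frac{e^{-\lambda}}{23}.\tag{7}$$

To see this, use Taylor's formula on $\{\xi=0\}$ and the tangent-line bound elsewhere. Below, $\xi$ always vanishes when a frame has no arrivals.

### B. The Bound $M^{1/3}$

Here $s=r-1<\beta$, so $R_1\ge\mu(\beta-s)\int Q$. By (5), $\langle Q\rangle\le C\Gamma$.

Set $Y=\sqrt{M\Gamma}$ and $\ell=g+Y=O(M)$. Mark a request if it finds its message with $w_m=0$ and age above $\ell$. Remove the mark when the request is served or covered. Each message has at most one marked request.

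Let $\Phi_t$ be $N+Q$ plus the number of marks, just before the operations at time $t$. Then $\langle\Phi\rangle\le C\Gamma$. A slot lowers $\Phi$ by at most one, except that a hit on a marked request lowers it by two. Let $e_t$ count these hits in frame $t$. Each adds at least $\mu Y$ to the sum in (3), so

$$\langle e\rangle\le\lambda\Gamma/Y=\lambda Y/M.$$

If $\xi_t$ is the increase of $\Phi$ due to the arrivals of frame $t$, then $\Phi_{t+1}\ge\Phi_t-N+\xi_t-e_t$.

At a time $v>\ell$, let $Z$ count the messages of age at most $\ell$, and let $\Lambda$ count the arrivals in $[v-\ell,v]$. This interval has at most $N(\ell+1)$ slots, of which at least $\Lambda-Q$ are services and at least $Z$ are uploads. Hence

$$Z\le F\ell+N+|\Lambda-\lambda\ell|+Q.$$

Since $2\lambda-Fs=N$, arrivals raise $\Phi$ at rate at least

$$2\lambda-\mu(Z+Q)\ge N-\mu\big(FY+N+|\Lambda-\lambda\ell|+2Q\big).$$

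Therefore $\mathbb E[\xi_t\mid\mathcal H_t]\ge N-d_t$, where $d_t\ge0$ and $\langle d\rangle\le C\mu(Y+\sqrt M+\Gamma)\le CY/M$.

Apply (7) with $L=2\langle\Phi\rangle$. All arguments of $f$ are nonnegative, and $0\le f'\le1$ there, so

$$\mathbb E[f(\Phi_{t+1})-f(\Phi_t)]\ge\frac{c_0}L\Pr\{\Phi_t\le L\}-\mathbb Ed_t-\mathbb Ee_t.$$

Average over $t$, using $\mathbb Ef(\Phi_T)=o(T)$ and Markov's inequality. We get $c_0/(2L)\le CY/M$. Thus $1/\Gamma\le C\sqrt{\Gamma/M}$, and $\Gamma\ge cM^{1/3}$.

### C. The Bound $M^{1/2}$

Here $n\ge2$ and $\beta(n-1)<s<\beta n$. There is a unique $\sigma>0$ with $\sum_{i=0}^{n-1}(1+\sigma)^i=n+1$. Define

$$\gamma(w)=\sum_{i=0}^{w-1}(1+\sigma)^i\quad(w\le n),\qquad \gamma(w)=w+1\quad(w\ge n).$$

Then $\gamma(0)=0$, $\gamma(1)=1$, $0\le\gamma(w)-w\le1$, and

$$\gamma(w+1)-\gamma(w)=1+\sigma\gamma(w)\mathbf 1\{w<n\}.\tag{8}$$

Just before the operations at time $t$, put

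$$X_t=\sum_{m:\,w_m<n}\gamma(w_m),\qquad D_t=B+\sum_{m:\,w_m\ge n}\gamma(w_m),\qquad \Phi_t=X_t+D_t-\frac F{\sigma\mu}.$$

Since $\beta n>s$, the integrand of $R_1$ is at least $cD$. Each arrival or operation changes $X$ and $D$ by $O(1)$, so (5) gives $\langle D\rangle\le C\Gamma$.

A slot lowers $\Phi$ by exactly one if it carries a covered service, a hit with $w=1$, or an upload with $w\ge n$. Any other slot lowers $\Phi$ by an amount in $[0,2]$ and contributes a positive constant to (5):

- an unused slot contributes $\eta$;
- a hit with $w\ge2$ contributes at least $\beta$;
- an upload with $w<n$ contributes at least $s-\beta(n-1)$.

With $\xi_t$ again the increase due to arrivals, it follows that

$$\Phi_{t+1}=\Phi_t-N+\xi_t+e_t,\qquad\langle|e|\rangle\le C\Gamma/M.$$

By (8), $\mathbb E[\xi_t\mid\mathcal H_t]=\lambda+\sigma\mu X_t+O(\mu)$. Since $\lambda+F=N$, this means

$$\mathbb E[\xi_t\mid\mathcal H_t]-N=\sigma\mu\Phi_t-\sigma\mu D_t+O(\mu).$$

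Apply (7) with $L=\sqrt M$. The term $\sigma\mu\Phi_tf'(\Phi_t)$ is nonnegative, and it is at least $\sigma\mu L/\sqrt2$ when $|\Phi_t|>L$. When $|\Phi_t|\le L$, the last term of (7) applies. In both cases,

$$\mathbb E[f(\Phi_{t+1})-f(\Phi_t)\mid\mathcal H_t]\ge cM^{-1/2}-C\mu(D_t+1)-|e_t|.$$

Averaging as before gives $cM^{-1/2}\le C\Gamma/M$, so $\Gamma\ge cM^{1/2}$. ∎

## Appendix C: Proof of Proposition IV.1

Give each task that leaves the list at time $t$ one slot of frame $t$. Execute an upload task in its slot, merging repeated uploads of a message within a frame. Put a service task at the back of a second buffer. If that buffer then holds $N+1$ tasks, use the slot to execute the one at its front. The slot of a fictitious request stays unused.

At most $N$ tasks leave the list per frame. Each service is therefore executed in a later frame than every upload that preceded it in the virtual schedule. No upload is executed before its virtual time. So the age and the waiting time of a request each exceed their virtual values by at most the time its task spends in the list and the buffer. During frame $t$, these two hold at most $W_{t+1}+N$ tasks. Summing over time and using (2) gives (6). ∎

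## Appendix D: Proof of Proposition IV.2

By (6), it suffices to bound the virtual cost and $\langle W\rangle$.

### A. Algorithm 1

For $n=0$, the virtual cost and $\alpha$ are zero. The input to the list is twice a Poisson variable of mean $\lambda<N/2$ in each frame, so $\langle W\rangle=O(1)$. Assume now $n\ge1$, and put $\theta=r-s-n\in(0,1)$.

*1) Epochs.* The schedule runs in epochs. Each begins at an integer time with an empty list and has a main stage and a clearing stage. Time is measured from the start of the epoch.

The main stage applies the rules of Algorithm 1 to *recorded* ages, which evolve like true ages but are initialized as follows. Call a message *young* if its recorded age is below $g$, and *old* otherwise. Let $Z$ count the young messages, and let $P_j$ count the old ones that hold $j$ requests. Start with $\lfloor Fg\rfloor$ young messages of recorded ages $0,1/F,2/F,\dots$. Give the others recorded age $g$, and add fictitious requests so that $P_j=\lfloor F/\mu\rfloor$ for $0\le j<n$ and all remaining messages hold $n$ requests. Since $M=rF/\mu$, initially $P_n=\theta F/\mu+O(1)$.

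Let $W(t)$ be the list length at time $t$. The main stage ends at $\tau$, the minimum of $M^2$ and the first time at which

$$|Z-Fg|>M^{4/5},\quad\text{or}\quad|P_n-\theta F/\mu|>M^{4/5},\quad\text{or}\quad W>M^{3/4}.\tag{9}$$

All jumps of these quantities are $O(1)$. Until $\tau$, rule 3 always finds a message, so exactly $N$ tasks leave in every frame.

The clearing stage flushes all messages. It then serves each arrival at once, until the first integer time with $W_t=0$.

*2) The list in the main stage.* Before $\tau$, arrivals generate tasks in groups of at most $n+2$, at rate

$$\mu Z+(n+2)\mu P_n=N-(n+1)(1-\theta)F+o(1)\le N-c.$$

Let $\xi_t$ count these tasks in frame $t$, up to $\tau$. For a small constant $\vartheta>0$,

$$\mathbb E[e^{\vartheta(\xi_t-N)}\mid\mathcal H_t]\le\exp\Big((N-c)\frac{e^{\vartheta(n+2)}-1}{n+2}-\vartheta N\Big)<1.$$

Also, $W_{t+1}\le\max\{W_t-N+\xi_t,\,N+n\}$ when $t+1\le\tau$. Induction gives $\mathbb E[e^{\vartheta W_t};\,t\le\tau]\le C$. Within a frame, $W\le W_t+\xi_t$. Hence the third event in (9) ends the stage with probability $o(1)$, and $\mathbb E\sum_{t\le\tau}W_t=O(M^2)$.

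*3) The populations in the main stage.* For $0\le j\le n$, define

$$C_j=U-Z-\sum_{i<j}P_i,\qquad\tilde C_j(t)=C_j(t)-F(t-g-j/\mu),\qquad\tilde U(t)=U(t)-Ft.$$

For $j\ge1$, the process $C_j$ changes only when an old message passes from $j-1$ to $j$ requests. This occurs with intensity $\mu P_{j-1}=\mu(C_{j-1}-C_j)$. Let $\zeta_j$ be the compensated count of these transitions, and let $\zeta_0$ be the compensated count of all arrivals. Extend $\tilde U,\tilde C_j,\zeta_j$ by zero to $t<0$.

The initial ages give $\tilde C_0(t)=\tilde U(t-g)+O(1)$. For $j\ge1$, we have $d\tilde C_j=\mu(\tilde C_{j-1}-\tilde C_j)\,dt+d\zeta_j$ and $\tilde C_j(0)=O(1)$. Solving this equation,

$$\tilde C_j(t)=\int_0^\infty\mu e^{-\mu v}\big[\tilde C_{j-1}(t-v)+\zeta_j(t)-\zeta_j(t-v)\big]\,dv+O(1).\tag{10}$$

The number of held requests is $Q=\sum_{j=1}^n(M-U+C_j)$. The number of tasks generated equals uploads plus arrivals minus the increase of $Q$. It also equals $Nt+W(t)+O(1)$. Therefore

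$$(n+1)\tilde U=\sum_{j=1}^n\tilde C_j-\zeta_0+W+O(1).\tag{11}$$

Define $\|h\|=\sup\{|h(t)-h(t')|:t,t'\le\tau,\ |t-t'|\le M\}$. Each $\zeta_j$ has unit jumps and intensity at most $\lambda$. Bernstein's maximal inequality and a union bound over $M$ intervals give $\max_j\|\zeta_j\|\le M^{3/4}$ with probability $1-o(1)$. Work on this event.

Averaging backward shifts does not increase $\|\cdot\|$, and $|h(t)-h(t-v)|\le(1+v/M)\|h\|$. So (10) gives $\|\tilde C_j\|\le\|\tilde U\|+O(M^{3/4})$ for all $j$. By (11),

$$(n+1)\|\tilde U\|\le n\|\tilde U\|+O(M^{3/4}),$$

and hence $\|\tilde U\|=O(M^{3/4})$. Using (10) again, for $t\le\tau$ and $1\le j\le n$,

$$Z-Fg=\tilde U-\tilde C_0=O(M^{3/4}),\qquad P_{j-1}-F/\mu=\tilde C_{j-1}-\tilde C_j=O(M^{3/4}).$$

The populations sum to $M$, so $P_n-\theta F/\mu=O(M^{3/4})$ as well. The first two events in (9) are thus excluded. Consequently $\tau=M^2$ with probability $1-o(1)$, and $\mathbb E\tau\ge M^2/2$.

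*4) The cost of an epoch.* With recorded ages, all four losses vanish in the main stage. Indeed, $s=\beta n$, hits have $w=1$ and $y<s$, held arrivals have $y\ge s$, uploads have $w\ge n$ and $y\ge s$, and covered requests are served at once. Counting tasks gives $\mathbb E[F\tau-U(\tau)]=O(M)$. By (4), the expected cost is $\lambda\alpha M\,\mathbb E\tau+O(M^2)$.

The clearing stage starts with $O(M)$ tasks and has Poisson input of mean $\lambda<N$. The exponential drift bound for such a queue shows that its duration $\tau'$ satisfies $\Pr\{\tau'>k\}\le Ce^{CM-ck}$. Its expected cost and expected sum of list lengths are therefore $O(M^2)$.

In the next epoch, a true age exceeds the recorded one by at most $\tau'$, and only until the first upload of that message. This affects only hits in the first $g$ frames, and adds at most $\lambda g\,\mathbb E\tau'=O(M^2)$ to the expected cost. The renewal-reward theorem now gives a virtual cost rate of at most $\lambda\alpha M+O(1)$, and $\langle W\rangle=O(1)$.

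### B. Algorithm 2

We have $0\le K_t\le K^{\max}\triangleq\lceil K^\circ+M/L\rceil$. Moreover, $\mu(M-K^\circ)=F$ and $\mu(M-K^{\max})\ge F/2$. The ranks of successive requested messages are independent and uniform.

*1) The list.* Let $\xi_t$ count the tasks generated in frame $t$. Put $S_t=W_t+b$ and $I_t=(N-W_t)^+$, so that $S_{t+1}=S_t+\xi_t-N+I_t$. Since $\mathbb E[\xi_t\mid\mathcal H_t]=2\lambda-\mu K_t$,

$$\frac{\lambda a}{S_t}-\frac{2\lambda}L\le\mathbb E[\xi_t-N\mid\mathcal H_t]\le\frac{\lambda a}{S_t}-\frac\lambda L,\qquad\mathbb E[(\xi_t-N)^2\mid\mathcal H_t]\le\nu.$$

As $I_tS_t\le N(N+b)$, the drift of $S_t^2$ is at most $C-2\lambda S_t/L$. Hence $\langle W\rangle=O(L)$ and $\mathbb ES_T^2=O(T)$.

If $s>0$, use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. The drift of $\log S_t$ is at least

$$\frac{\lambda a-\nu}{S_t^2}-\frac{2\lambda}{LS_t}\ge\frac1{S_t^2}-\frac{\lambda^2}{L^2},$$

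so $\langle S^{-2}\rangle\le\lambda^2/L^2$. If $s=0$, then $a=\eta=0$.

Put $\delta_v=|K_{\lfloor v\rfloor}-K^\circ|+1$. Since $I_t\le CS_t^{-2}$, in both cases

$$\eta\langle I\rangle=O(M^{-2/3}),\qquad\langle\delta^2\rangle=O(M^{4/3}).\tag{12}$$

*2) The losses.* Here $R_1=R_3=0$ and $G(1)=G(\infty)$. A request that is served at once contributes $(y-s)^+$ to $R_2+R_4$. One that causes a flush contributes at most $C(s-y)^+$.

Let $x_{(j)}$ be the age at rank $j$, and let $Z_v(x)$ count the messages of age at most $x$ at time $v$. With $K=K_{\lfloor v\rfloor}$, the loss accrues at mean rate at most $C\mu^2\Xi_v$, where

$$\begin{aligned}\Xi_v&=\sum_{j\le K}(x_{(j)}-g)^++\sum_{j>K}(g-x_{(j)})^+\\&=\int_0^\infty\big(K-Z_v(g+z)\big)^+dz+\int_0^g\big(Z_v(g-z)-K\big)^+dz.\end{aligned}\tag{13}$$

Counting tasks gives $\mathbb E[FT-U(T)]\le\sum_{t<T}\mathbb EI_t$. By (4) and (12), the virtual cost rate is at most $\lambda\alpha M+O(M^{1/3})+C\mu\langle\Xi\rangle$. It remains to show that $\langle\Xi\rangle=O(M^{4/3})$.

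*3) Ranks and ages.* Define three point processes by the rank of the requested message.

- $\Pi_1$ counts ranks above $\lceil K^\circ\rceil$. It is Poisson, with rate within $\mu$ of $F$.
- $\Pi_2$ counts ranks that exceed exactly one of $\lceil K^\circ\rceil$ and $K_{\lfloor v\rfloor}$. Its intensity is at most $\mu\delta_v$.
- $\Pi_3$ counts ranks above $K^{\max}$. It is Poisson, with rate at least $F/2$.

For $v>g$, let

$$\Delta_v=\sup_{0\le x\le g}\big|\Pi_1(v-x,v]-Fx\big|+\Pi_2(v-g,v].$$

Doob's inequality and the Cauchy–Schwarz inequality give $\mathbb E\Delta_v^2\le C\big(M+\mu^2g\int_{v-g}^v\mathbb E\delta^2\big)$. Since $\mu g=s$, (12) yields $\langle\Delta^2\rangle=O(M^{4/3})$.

The messages uploaded since a given instant occupy the first ranks. Their number grows by one exactly when a message of larger rank is uploaded. Every upload belongs to $\Pi_1$ or $\Pi_2$, and every point of $\Pi_1\setminus\Pi_2$ or of $\Pi_3$ is an upload. Hence, for $v>g$ and $0\le z\le g$,

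$$Z_v(g-z)\le K^\circ-Fz+\Delta_v,\qquad Z_v(g)\ge K^\circ-\Delta_v.$$

The second integral in (13) is thus at most $(\Delta_v+\delta_v)^2/(2F)$.

The first integrand vanishes for $z\ge v-g$, because no age exceeds $v$. For $z<v-g$, apply the last inequality at time $v-z$ and then count the points of $\Pi_3$:

$$Z_v(g+z)\ge\min\big\{K^{\max},\ K^\circ-\Delta_{v-z}+\Pi_3(v-z,v]\big\}.$$

The first integrand is therefore at most

$$(\delta_v-Fz/8)^++(\Delta_{v-z}-Fz/8)^++\big(Fz/4-\Pi_3(v-z,v]\big)^+.$$

The last term has mean at most $Cze^{-cz}$. Integrating over $z$ and averaging over $v$ gives $\langle\Xi\rangle\le C(\langle\delta^2\rangle+\langle\Delta^2\rangle+1)=O(M^{4/3})$.

### C. Algorithm 3

Put $\epsilon=M^{-1/2}$ and $s'=s+\epsilon$. Start the messages independently in the stationary state of their renewal cycles, using fictitious requests and recorded ages. Recorded ages are never below true ages.

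A cycle has mean length $(s'+n)/\mu$ and mean cost $(s'^2+\beta n(n-1))/(2\mu)$. The total cost rate is therefore $\lambda\alpha M+O(\epsilon M)$. Tasks are generated at rate $\lambda+\lambda/(r+\epsilon)\le N-c\epsilon$.

Let $X$ count the tasks of one message in $k$ frames, let $\Lambda$ count its arrivals, and put $\omega=\mu k$. We claim that

$$\mathbb E|X-\mathbb EX|^p\le C(\omega+\omega^{p/2}),\qquad p=2,4.\tag{14}$$

For $\omega\le1$, this follows from $0\le X\le(n+1)\Lambda$. For $\omega>1$, write $X=\Lambda+U+O(1)$, where $U$ counts the uploads of this message. Tracking the bounded quantity $(s'-y)^++n-w$ shows that $(s'+n)U=\omega+\zeta+O(1)$. Here $\zeta$ is the compensated count of arrivals with $y\ge s'$. Its quadratic variation is at most $\Lambda$, so Burkholder's inequality gives (14).

Let $\Sigma_k$ be the centered number of tasks of all messages in the $k$ frames before time $t$. Independence and (14) give $\mathbb E\Sigma_k^4\le Ck^2$, and the same holds for any $k$ consecutive frames. Splitting each sum into dyadic blocks gives

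$$\Big\|\max_{k\le2^j}|\Sigma_k|\Big\|_{L^4}\le\sum_{i=0}^j\big(C\,2^{j-i}4^i\big)^{1/4}\le C2^{j/2}.$$

The queue recursion gives $W_t\le N+\max_{k\le t}(\Sigma_k-c\epsilon k)^+$. Using $(z-h)^+\le\min\{|z|,z^4/h^3\}$ on each dyadic range of $k$,

$$\mathbb EW_t\le N+C\sum_{j\ge0}\min\{2^{j/2},\,\epsilon^{-3}2^{-j}\}=O(1/\epsilon).$$

Both $\epsilon M$ and $1/\epsilon$ equal $M^{1/2}$, which completes the proof. ∎

## Appendix E: Proof of Proposition V.1

Since $J_M^*=\alpha M+O(M^{1/2})$, it suffices to show that $\Gamma\ge cM$ for an oldest-first policy of finite cost.

*Case $r>1$.* Here $s,\eta>0$. We may assume $\lambda\mu\Gamma\le\eta F/2$, since otherwise we are done. By (5), the long-run upload rate is then at least $F/2$.

Divide frames $1,2,\dots$ into blocks of $\ell=\lceil8M/F\rceil$ frames. A block has at least $4M$ uploads on average and never more than $N\ell$. So it has more than $3M$ uploads with average probability at least $M/(N\ell)\ge c$.

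Between two uploads of one message, endpoints included, every other message must be uploaded. In a block with more than $3M$ uploads, some message is uploaded four times, so every message is uploaded at least twice.

The number of messages not requested during a block is binomial with parameters $M$ and $e^{-\mu\ell}$. It is at least $cM$ with probability $1-o(1)$. The second upload of such a message has $w=0$ and adds at least $s$ to $R_2$. Thus $\mathbb ER_2$ grows at rate at least $c$, and (5) gives $\Gamma\ge cM$.

*Case $r\le1$.* Here $\alpha=0$. Almost surely, every message is uploaded at some time after frame 0. Otherwise, with positive probability, the requests for some message would accumulate a cost quadratic in $T$.

Once all messages have been uploaded, at most $N$ of them share an age. Then at least $M/3-O(1)$ messages have at least $M/3$ strictly younger and at least $M/3$ strictly older messages. Such a message has age at least $M/(3N)-1$, and it cannot be uploaded for another $M/(3N)-1$ frames. A request for it therefore pays at least $cM$ in age or in delay. These requests are a constant fraction of all arrivals, so $J_\pi\ge cM$. ∎
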